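# Nonconvex Losses and Node-Specific Regularizers Rule Out Fixed-Parameter Decentralized Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized proximal-gradient methods converge exactly with constant stepsizes if the losses are convex, or if all nodes share one convex regularizer. For nonconvex losses and node-specific regularizers, Xu, Jin, Wang, and Zeng obtain an $O(T^{-1})$ bound for smoothed decentralized Bregman proximal-gradient (SDBPG) methods, assuming a localized trajectory and summable defects. We ask whether any fixed-parameter method can dispense with hypotheses on its trajectory. The answer is negative. We give one explicit problem in the plane, with quadratic losses, continuously differentiable convex regularizers, and a strongly convex total objective. It defeats every linear time-invariant combination of gradient and proximal calls that is correct on unregularized scalar problems. It also defeats SDBPG for every smooth strongly convex kernel and all parameter values. Under arbitrarily small gradient noise, these methods converge with probability zero from every initial state. Node-specific group $\ell_{2,1}$ penalties already admit no parameters that work for all smooth losses. In contrast, for arbitrary separable convex regularizers, SDBPG attains the $O(T^{-1})$ bound without defects or localization. The smoothing weight it needs is determined, up to an absolute factor, by a grounded graph Laplacian.

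## 1 Introduction

Exact convergence with a constant stepsize is a central feature of modern decentralized optimization. PG-EXTRA and NIDS have this property when the losses are convex, even if each node holds its own convex regularizer [3, 4]. Proximal gradient tracking has it for nonconvex losses when the regularizer is shared [5, 6].

Xu, Jin, Wang, and Zeng [1] study the remaining combination by extending the SDBPG method of [2]. Their analysis isolates two defects. One measures the motion of the local subgradients, and the other measures how far their sum is from a subgradient at a common point. The resulting $O(T^{-1})$ bound assumes that both defects are summable and that the iterates stay in a compact set. The main examples are $\ell_1$ penalties and group penalties with node-specific partitions.

These hypotheses concern the trajectory. It is natural to ask whether a different kernel, more memory, more communication, or smaller constant steps would make them unnecessary. We show that the obstruction belongs to the problem class.

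The mechanism is geometric. Two regularizers can have narrow valleys that cross at a small angle. Their sum then has curvature along the valleys, although neither proximal map shows it. If this curvature is what offsets a concave loss, a splitting method behaves near the minimizer as it would near a maximizer. Every method that is correct on smooth problems is repelled by maximizers. Letting the angle close slowly at the minimizer gives one problem on which all of these methods fail.

The paper makes three contributions.

1. *One counterexample for all fixed-parameter methods.* Theorem 5.1 allows any finite memory, any finite number of oracle calls per iteration, and any linear communication pattern. The parameters may be chosen with full knowledge of the problem.
2. *Group penalties and stepsize schedules.* Theorem 5.3 finds the obstruction in two fixed group $\ell_{2,1}$ penalties on $\mathbb R^3$. Theorem 5.4 gives a quantitative version for every predetermined schedule, using only quadratic functions.
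3. *Defect-free bounds and a converse.* A condition on the regularizers alone gives SDBPG the $O(T^{-1})$ bound (Theorem 5.5). All separable regularizers satisfy it. For linear constraints, it holds uniformly exactly when some fixed-parameter method works uniformly (Corollary 5.7).

## 2 Related Work

**Splitting with a nonconvex loss.** Zeng and Yin [7] allow node-specific regularizers, but a constant step then solves a penalized problem. For Davis–Yin splitting [8] with two general convex terms, Yurtsever, Mangalick, and Sra [9] use a step that shrinks with the horizon. Atenas and Solodov [10] use vanishing steps in a broader setting. Constant parameters suffice for polyhedral terms, by the error bound of Zhang and Luo [11]; see [12] for consensus problems. Those parameters depend on a Hoffman constant. Theorem 5.5 uses the potential and descent argument of [11]. Its new ingredient is the error bound, which covers nonpolyhedral regularizers.

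**Counterexamples and lower bounds.** Nonconvergent examples are known for individual methods, including the augmented Lagrangian method [13]. A recent example defeats ADMM for all sufficiently large penalties, using a nonconvex Stiefel constraint [14]. Li, Deng, Hu, and Cui [15] prove an $\Omega(\epsilon^{-4})$ worst-case bound for a parametrized family of linearized augmented Lagrangian methods. Oracle lower bounds [16, 17] show that nonsmooth terms can slow convergence, but they do not exclude convergence on a fixed problem. Ryu [18] proves an impossibility theorem for resolvent splittings with restricted memory and oracle calls. We impose neither restriction. The use of a degenerate minimizer is in the spirit of Anitescu's nonlinear program with quadratic growth and no locally convex augmented Lagrangian [19].

**Algorithms as dynamical systems.** We use the state-space description of algorithms from [20]. Lemma B.4 adapts a determinant-sign argument familiar from integral control [21]. Avoidance of unstable fixed points is classical [22, 23], and the symmetric-matrix argument of Lemma B.5 follows the saddle-avoidance proofs in [24, 25]. Here the avoided point is the global minimizer. Theorem 5.4 uses the polynomial method for oblivious algorithms [26].

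**Table 1.** Convergence with constant parameters.

| Reference | Losses | Convex regularizers | Conclusion |
|---|---|---|---|
| [3, 4] | Convex | Node-specific | Convergence |
| [5, 6] | Nonconvex | Shared | Convergence |
| [11, 12] | Nonconvex | Polyhedral | Convergence, with Hoffman-dependent parameters |
| [1] | Nonconvex | Node-specific | $O(T^{-1})$ under trajectory hypotheses |
| Theorem 5.1 | Nonconvex | Node-specific, $C^1$ | One problem defeats all parameters |
| Theorem 5.3 | Nonconvex | Node-specific group $\ell_{2,1}$ | No parameters work for all losses |
| Corollary 5.6 | Nonconvex | Node-specific, separable | $O(T^{-1})$, with regularizer-independent parameters |

## 3 Problem Formulation and Fixed-Parameter Methods

### 3.1 Consensus Model

Let $G$ be a connected graph with $N\ge2$ nodes, neighbor sets $\mathcal N_i$, degrees $d_i$, and block incidence operator $\mathcal B$. The nodes seek to minimize
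$$
\Psi(u)=\frac1N\sum_{i=1}^N\big(f_i(u)+r_i(u)\big),\qquad u\in\mathbb R^d .
$$
Each $\nabla f_i$ is $1$-Lipschitz, which is a normalization. Each $r_i$ is closed and convex, and $\bar r=N^{-1}\sum_i r_i$ is proper. When $\Psi$ is strongly convex, $u^\star$ denotes its minimizer. Matrix norms are operator norms.

Given a pair $r_\pm$, we assign $r_+$ to the odd nodes and $r_-$ to the even nodes. Each is then held by at least one third of the nodes.

### 3.2 Composite and Stochastic SDBPG

A *kernel* is a strongly convex function $\phi\in C^2(\mathbb R^d)$, with Bregman divergence $D_\phi$. This includes the quadratic, weighted, and quartic kernels of [1]. For $\alpha,\lambda,\beta,c_0>0$, $\rho\ge0$, and gradient errors $\delta_i^t$, SDBPG is
$$
\begin{aligned}
y^{t+1}&=y^t+\alpha\mathcal B^\top x^t,\\
G_i^t&=\nabla f_i(x_i^t)+\delta_i^t+(\mathcal By^{t+1})_i+c_0\big(\nabla\phi(x_i^t)-\nabla\phi(z_i^t)\big)
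+\rho\sum_{j\in\mathcal N_i}\big(\nabla\phi(x_i^t)-\nabla\phi(z_j^t)\big),\\
x_i^{t+1}&=\arg\min_u\big\{r_i(u)+\langle G_i^t,u\rangle+\lambda^{-1}D_\phi(u,x_i^t)\big\},\\
z_i^{t+1}&=\arg\min_u\big\{\tfrac12\|u-x_i^{t+1}\|^2+\beta D_\phi(u,z_i^t)\big\}.
\end{aligned}\tag{3.1}
$$
Its state is $w=(x,z,y)$, with $y\in\operatorname{range}\mathcal B^\top$. For $\phi=\frac12\|\cdot\|^2$ and $\rho=0$, the proximal residual of [1] is
$$
\mathcal G_r(z)=\max_i\|z_i-u_r(z)\|,\qquad
u_r(z)=\arg\min_u\Big\{N\Psi(u)+\frac{c_0}2\sum_i\|u-z_i\|^2\Big\}.
$$

### 3.3 General Fixed-Parameter Schemes

**Definition 3.1 (Fixed-parameter scheme).** A scheme has a state $w\in(\mathbb R^d)^n$ and makes $K\ge1$ oracle calls per iteration. Its queries $q_k$ and responses $o_k$ satisfy
$$
q^t=\mathsf Cw^t+\mathsf Do^t,\qquad w^{t+1}=\mathsf Aw^t+\mathsf Bo^t.\tag{3.2}
$$
The four real matrices act blockwise, and $\mathsf D$ is strictly lower triangular. Call $k$ goes to a fixed node $i$ and has one of two fixed types:

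- a gradient call, with $p_k=q_k$ and $o_k=\nabla f_i(p_k)+\delta_k$;
- a proximal call with stepsize $\gamma_k>0$, with $p_k=\operatorname{prox}_{\gamma_kr_i}(q_k)$ and $o_k=q_k-p_k$.

The vectors $p_k$ are the *evaluation points*.

The class contains PG-EXTRA, NIDS, ProxGT, Davis–Yin splitting, and SDBPG with the quadratic kernel. It allows momentum, periodic stepsizes, inner loops of fixed length, and exact network averaging. A conserved relation, such as dual variables summing to zero, is built in by restricting the state space.

States in $\bigcap_j\ker(\mathsf C\mathsf A^j)$ never affect a query. We factor this subspace out and assume that it is zero. By (3.2), each $\mathsf C\mathsf A^jw^t$ is a linear function of the queries and responses at times $t,\dots,t+j$. Hence
$$
w^t\ \text{is a fixed linear function of}\ (q^s,o^s)_{t\le s<t+n}.\tag{3.3}
$$

A run *converges* if all its evaluation points tend to $u^\star$. For SDBPG this means $x^t\to\mathbf 1\otimes u^\star$, which is equivalent to $z^t\to\mathbf 1\otimes u^\star$ by Lemma B.3. A run *diverges exponentially* if $\limsup_t\|p^t\|^{1/t}>1$. We write one iteration of either kind of method as $w^{t+1}=\mathcal T(w^t,\delta^t)$.

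## 4 Assumptions, Aggregation, and Verification

### 4.1 Soundness and Oracle Errors

For $|h|\le1$ and $b\in\mathbb R$, let $Q(h,b)$ be the scalar problem with $f_i(u)=\frac h2u^2+bu$ and $r_i=0$ at every node.

**Definition 4.1 (Soundness).** A scheme is *sound* if the following hold with exact gradients.

(a) If the evaluation points of a run on $Q(h,b)$ do not depend on $t$, then they all equal one solution of $hu+b=0$.

(b) Every run on $Q(1,0)$ converges.

Soundness involves neither regularizers nor heterogeneous data. Any scheme that always converges to a stationary point of a common smooth coercive scalar loss is sound. For (a), one modifies the quadratic outside an interval containing the evaluation points.

**Assumption 4.2 (Vanishing oracle noise).** The error vectors $\delta^0,\delta^1,\dots$ are independent, $\sum_t\mathbb E\|\delta^t\|^2<\infty$, and infinitely many of them have a Lebesgue density.

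The variances may decay arbitrarily fast. Centered noise of this kind lies in the summable-variance regime of [1].

### 4.2 Aggregation at a Free Point

The aggregation defect of [1] compares $\sum_i\xi_i$ with subgradients at the network average. Allowing any comparison point gives a condition on the problem data.

**Definition 4.3 (Aggregable regularizers).** The regularizers are *$\kappa$-aggregable* if, whenever $\xi_i\in\partial r_i(x_i)$ for all $i$, there are $u$ and $\bar\xi\in\partial(\sum_ir_i)(u)$ with
$$
\|x-\mathbf 1\otimes u\|+N^{-1/2}\Big\|\bar\xi-\sum_i\xi_i\Big\|\le\kappa\|\mathcal B^\top x\|.\tag{4.1}
$$

Let $L_{-j}$ be the graph Laplacian with row and column $j$ deleted, and put
$$
\kappa_G^{-2}=\min_j\lambda_{\min}(L_{-j}).
$$

**Proposition 4.4 (Separable regularizers).** If every $r_i$ is a sum of closed convex functions of single coordinates, then the regularizers are $\kappa_G$-aggregable.

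## 5 Main Theoretical Results

### 5.1 One Problem for All Methods

For $u=(u_1,u_2)\ne0$, set $m(u)=\big(4^8+\log^2\|u\|\big)^{1/8}$. Define
$$
f_i(u)=-\tfrac12\|u\|^2,\qquad
r_\pm(u)=\big(u_1\pm m(u)\,u_2\big)^2+\frac{\|u\|^2}{m(u)},\qquad r_\pm(0)=0.\tag{5.1}
$$

**Theorem 5.1 (Universal nonconvergence).** The functions $r_\pm$ in (5.1) are convex and $C^1$, and $\Psi$ is $\frac13$-strongly convex with $u^\star=0$. Consider any sound scheme, or SDBPG with any kernel and any parameters.

(a) Under Assumption 4.2, the run from every initial state converges with probability zero.

(b) Suppose that gradients are exact and that preimages of null sets under $\mathcal T(\cdot,0)$ are null. Then the run from almost every initial state fails to converge. SDBPG has this property whenever $\lambda(c_0+\rho d_{\max})\le1$.

(c) For every sound scheme with exact gradients, there is a proper subspace $W$ of states with the following property. If $w\notin W$ and $s$ is large enough, the run from $sw$ diverges exponentially.

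**Remark 5.2 (Relation to the defect hypotheses).** Localization and summable motion defects give summable expected squared lifted residuals in [1]. On (5.1), that would imply almost-sure convergence. Under Assumption 4.2, the hypotheses of the stochastic rate results of [1] therefore cannot all hold on this problem, whatever the parameters.

The defects are verified in [1] when each $\nabla r_i$ is Lipschitz. In (5.1), $\|\nabla^2r_\pm(u)\|=O(1+|\log\|u\||^{1/2})$, so the gradients are locally Hölder of every exponent below one. Part (a) uses only the data near the origin, so it does not depend on the losses being unbounded below.

### 5.2 Group Penalties and Stepsize Schedules

Problem (5.1) is qualitative, because $m$ grows very slowly. Familiar regularizers suffice if the loss may depend on the method. Consider the group $\ell_{2,1}$ penalties of two partitions of three coordinates:
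$$
r_+(u)=\|(u_1,u_2)\|+|u_3|,\qquad r_-(u)=|u_1|+\|(u_2,u_3)\|.\tag{5.2}
$$

**Theorem 5.3 (Node-specific group penalties).** Fix a sound scheme, or SDBPG with any kernel and parameters. There is a common loss $f\in C^\infty(\mathbb R^3)$ with $\|\nabla^2f\|\le1$ such that, with the regularizers (5.2):

(a) $\Psi$ is $\frac14$-strongly convex, and $u^\star$ has no zero coordinate;

(b) under Assumption 4.2, the run from every initial state converges with probability zero.

All groups are active near $u^\star$, so the instability does not come from changes of support.

A *predetermined method* makes the queries $q_k=c_ku^0+\sum_{l<k}\mathsf D_{kl}o_l$ for $k=1,2,\dots$, using the calls of Definition 3.1 with exact gradients. Its coefficients, stepsizes, and order of calls are arbitrary but fixed in advance. Its *escape exponent* is
$$
\nu=\limsup_k\,k^{-1}\log|p_k|,
$$
computed on $Q(-1,0)$ from $u^0=1$. This is the rate at which it leaves a strict maximizer.

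**Theorem 5.4 (Predetermined schedules).** Let $L_r>4$ and $\tau\in[2/L_r,\,1-2/L_r]$. Put
$$
f_i(u)=-\tfrac12\|u\|^2,\qquad r_\pm(u)=\tfrac{L_r}2\big(\sqrt\tau\,u_1\pm\sqrt{1-\tau}\,u_2\big)^2 .
$$
Then $\Psi$ is $\frac13$-strongly convex. If a predetermined method has
$$
\nu>\log\frac{\sqrt{L_r}+2}{\sqrt{L_r}-2},
$$
then its run from $u^0=(1,0)$ diverges exponentially for a set of $\tau$ of positive measure.

Thus no predetermined method both leaves maximizers at an exponential rate and solves all strongly convex planar quadratic problems of this form.

### 5.3 Defect-Free Residual Bounds

Take $\phi=\frac12\|\cdot\|^2$ and
$$
\rho=0,\qquad c_0=3,\qquad \lambda=\tfrac14,\qquad 0<\alpha\le\frac1{16d_{\max}}.\tag{5.3}
$$
The dual step is small here, whereas the admissible region of [1] is reached by taking it large. Following [11], define
$$
\Lambda(x,y,z)=\sum_i(f_i+r_i)(x_i)+\langle y,\mathcal B^\top x\rangle+\tfrac32\|x-z\|^2,
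$$
$$
\underline\Lambda(y,z)=\min_x\Lambda(x,y,z),\qquad \overline\Lambda(z)=\min_u\Lambda(\mathbf 1\otimes u,0,z),
$$
and $\mathcal L^t=\Lambda(x^t,y^t,z^t)-2\underline\Lambda(y^t,z^t)+2\overline\Lambda(z^t)$.

**Theorem 5.5 (Proximal residual without defects).** Suppose that $\inf\Psi>-\infty$, the regularizers are $\kappa$-aggregable, and $x_i^0\in\operatorname{dom}r_i$. Assume (5.3) and $\beta\ge\max\{10,\,162\kappa^2/\alpha\}$. Then, for every error sequence and every $T\ge1$,
$$
\sum_{t<T}\mathcal G_r(z^t)^2\le2(1+\beta)\Big(\mathcal L^0-N\inf\Psi+2\sum_{t<T}\|\delta^t\|^2\Big).\tag{5.4}
$$
In particular, the squared best-iterate residual is $O(T^{-1})$ with exact gradients. The same order holds in expectation when $\sum_t\mathbb E\|\delta^t\|^2<\infty$.

**Corollary 5.6 (Sharp smoothing weight for separable regularizers).** Assume (5.3).

(a) If $\beta\ge162\kappa_G^2/\alpha$, then Theorem 5.5 applies to all separable regularizers in all dimensions.

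(b) If $1+\beta\le\kappa_G^2/\alpha$, then SDBPG has an exponentially divergent run on a scalar problem with strongly convex $\Psi$.

Testing $L_{-j}$ on the all-ones vector gives $\kappa_G^2\ge(N-1)/d_{\min}$. The smoothing weight must therefore grow at least linearly in $N$, even on expanders.

**Corollary 5.7 (Characterization for linear constraints).** Fix $d$ and $G$. Let $\mathcal R$ be a set of $N$-tuples of subspaces of $\mathbb R^d$, used as regularizers through their indicators. The following are equivalent.

(a) For some $\kappa$, every tuple in $\mathcal R$ is $\kappa$-aggregable.

(b) Some sound scheme with exact gradients converges from every initial state on every problem with constraints in $\mathcal R$ and strongly convex $\Psi$.

When these conditions hold, the scheme can be taken to be SDBPG.

## 6 Conclusion

With nonconvex losses, no linear fixed-parameter method handles all node-specific convex regularizers, and no kernel enables SDBPG to do so. The two main examples of [1] behave differently. Weighted $\ell_1$ penalties admit parameters that depend only on the graph and the smoothness constant. Group penalties with crossing partitions need not admit any such parameters.

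The results leave room for vanishing steps and for parameters that adapt to the trajectory. With exact gradients, the almost-everywhere statement requires the null-set condition in Theorem 5.1(b). The positive results are proved for the quadratic kernel.

## Appendix A. Dependencies among the Results

Theorems 5.1 and 5.3 follow one route. Lemma B.3 reduces convergence of a run to convergence of its state. Lemmas B.4 and B.5 show that the only possible limit state is unstable in a direction reached by gradient errors. Lemma B.2 then excludes convergence.

Theorem 5.4 is independent of these lemmas and uses the Remez inequality. Appendix E is also independent of them, except for the necessity part of Corollary 5.7.

## Appendix B. Auxiliary Results on Instability

Call a pair of matrices $(M,R)$ *excitable* if $\limsup_t\|M^tR\|^{1/t}>1$.

**Lemma B.1 (Excitable pairs).**

(a) Excitability is an open condition.

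(b) Suppose that $M$ has a real eigenvalue $\mu>1$, and that $M+RF$ has spectral radius at most one for some $F$. Then $(M,R)$ is excitable.

(c) If $(M,R)$ is excitable, there are a projector $P$ with $PR\ne0$, a number $\varrho>1$, and a norm $|\cdot|$ with the following property. For $c>0$, put $\mathcal C_c=\{v:|Pv|\ge c|(I-P)v|\}$. Then, for some $\varepsilon>0$ depending on $c$,
$$
v\in\mathcal C_c,\quad\|v'-Mv\|\le\varepsilon\|v\|
\quad\Longrightarrow\quad v'\in\mathcal C_c,\quad|Pv'|\ge\varrho|Pv|.\tag{B.1}
$$

*Proof.* Let $\varrho>1$ differ from the modulus of every eigenvalue of $M$. Let $P$ be the spectral projector for the eigenvalues of modulus above $\varrho$. Then $\limsup_t\|M^tR\|^{1/t}>\varrho$ if and only if $PR\neq0$. For an excitable pair, choose $\varrho$ so that this holds. Continuity of $P$ in $M$ gives (a).

For (b), take $\ell\ne0$ with $\ell^\top M=\mu\ell^\top$. If $\ell^\top R=0$, then $\mu$ is an eigenvalue of $M+RF$, which is impossible. Hence $\ell^\top M^tR=\mu^t\ell^\top R$ grows exponentially.

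For (c), choose a norm and $\varrho_-<\varrho<\varrho_+$ such that $M$ expands $\operatorname{range}P$ by at least $\varrho_+$ and $\ker P$ by at most $\varrho_-$. On $\mathcal C_c$, $\|v\|$ is bounded by a multiple of $|Pv|$. So, for a constant $C$ independent of $\varepsilon$,
$$
|Pv'|\ge(\varrho_+-C\varepsilon)|Pv|,\qquad c|(I-P)v'|\le(\varrho_-+C\varepsilon)|Pv| .
$$
Take $\varepsilon$ small. ∎

**Lemma B.2 (Avoidance).** Let $\mathcal T$ be continuous, and $C^1$ near $(w^\star,0)$. Suppose that $(M,R)=(\partial_w\mathcal T,\partial_\delta\mathcal T)(w^\star,0)$ is excitable.

(a) Under Assumption 4.2, $\mathbb P(w^t\to w^\star)=0$ for every $w^0$.

(b) If $\delta^t\equiv0$ and preimages of null sets under $\mathcal T(\cdot,0)$ are null, then $\{w^0:w^t\to w^\star\}$ is null.

*Proof.* Choose $e$ with $PRe\ne0$, and then $c$ such that $Re$ is interior to $\mathcal C_c$. Let $U$ be a product of small balls around $(w^\star,0)$ on which two conditions hold:

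- $\|\partial_w\mathcal T-M\|\le\varepsilon$;
- $(\partial_\delta\mathcal T)e$ lies in a fixed closed ball inside $\mathcal C_c\setminus\{0\}$.

Two runs with the same errors cannot both remain in $U$ if their difference is a nonzero element of $\mathcal C_c$. Indeed, the mean value inequality and (B.1) would make that difference unbounded.

(a) Fix $s$ such that $\delta^s$ has a density. Let $E_s$ be the event that $(w^t,\delta^t)\in U$ for all $t\ge s$, and condition on all errors other than $\delta^s$. Suppose that two values of $\delta^s$ both produce $E_s$ and differ by a nonzero multiple of $e$. The resulting states at time $s+1$ differ by a nonzero element of $\mathcal C_c$, which was just excluded.

The Borel set of values producing $E_s$ thus meets every line parallel to $e$ at most once. It is null, so $\mathbb P(E_s)=0$ by independence. Since $\delta^t\to0$ almost surely, convergence to $w^\star$ implies one of these countably many events.

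(b) The states whose runs remain in $U$ form a Borel set that meets every line parallel to $Re$ at most once. This set and its iterated preimages are null. ∎

**Lemma B.3 (Convergence of the state).** Suppose that every $r_i$ is $C^1$ near $u^\star$. All convergent runs with $\delta^t\to0$ have the same limit state $w^\star$, and the evaluation points at $(w^\star,0)$ all equal $u^\star$. For SDBPG, $x_i^t\to u^\star$ if and only if $z_i^t\to u^\star$.

*Proof.* For a scheme, the responses tend to $\nabla f_i(u^\star)$ or $\gamma_k\nabla r_i(u^\star)$. This also determines the limits of the queries, and (3.3) applies.

For SDBPG, put $\zeta^t=\nabla\phi(z_i^t)-\nabla\phi(u^\star)$. The smoothing step reads
$$
\beta\zeta^{t+1}+z_i^{t+1}-u^\star=\beta\zeta^t+x_i^{t+1}-u^\star .
$$
Hence $z_i^t\to u^\star$ implies $x_i^t\to u^\star$.

For the converse, regard $z_i$ as a function of $\zeta$. For $\zeta\ne0$, the quantity $\langle z_i-u^\star,\zeta\rangle/\|\zeta\|$ is continuous and positive. It is nondecreasing along rays because $(\nabla\phi)^{-1}$ is monotone. It is therefore at least some $c_\eta>0$ on $\|\zeta\|\ge\eta$. Whenever $\|\zeta^{t+1}\|\ge\eta$, it follows that
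$$
\beta\|\zeta^{t+1}\|\le\beta\|\zeta^t\|-c_\eta+\|x_i^{t+1}-u^\star\| .
$$
Since $\eta>0$ is arbitrary, $x_i^t\to u^\star$ forces $\zeta^t\to0$.

Primal optimality then gives $(\mathcal By^t)_i\to-\nabla f_i(u^\star)-\nabla r_i(u^\star)$. This determines the limit of $y^t$ in $\operatorname{range}\mathcal B^\top$. In both cases, the claim about the evaluation points follows by continuity. ∎

If the calls of a scheme have Jacobians $J_k=\partial o_k/\partial q_k$, put $J=\operatorname{diag}(J_k)$. The Jacobian pair of $\mathcal T$ is
$$
M=\mathsf A+\mathsf B(I-J\mathsf D)^{-1}J\mathsf C,\qquad R=\mathsf B(I-J\mathsf D)^{-1}\Pi,\tag{B.2}
$$
where $\Pi$ inserts the errors into the gradient calls. Both matrices are polynomial in $J$, since $J\mathsf D$ is nilpotent. Write $(M_h,R_h)$ for the pair on $Q(h,b)$. The exact iteration there is $w^+=M_hw+bR_h\mathbf 1$, and $M_0=\mathsf A$.

**Lemma B.4 (Sound schemes are repelled by maximizers).** For a sound scheme and $-1\le h<0$, the matrix $M_h$ has a real eigenvalue above one, and $(M_h,R_h)$ is excitable.

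*Proof.* Put $\Delta(h)=\det(I-M_h)$ for $|h|\le1$. We show that $\Delta$ changes sign at $0$ and nowhere else.

Suppose that $M_hw=w$. By Definition 4.1(a), the evaluation points on $Q(h,0)$ all equal some $u$ with $hu=0$. All responses then vanish, so $\mathsf Aw=w$ and $\mathsf Cw=u\mathbf 1$. If $u=0$, then $w=0$ by (3.3). Therefore $\Delta(h)\neq0$ for $h\ne0$. Also, the first row $\mathsf C_1$ is injective on $\ker(I-\mathsf A)$.

The problem $Q(0,1)$ has no stationary point and hence no fixed state. Thus $R_0\mathbf 1\notin\operatorname{range}(I-\mathsf A)$, and $I-\mathsf A$ has corank exactly one. Its adjugate is $v\ell^\top$, where $v$ and $\ell$ span its right and left kernels. By the preceding observations, $\mathsf C_1v\ne0$ and $\ell^\top R_0\mathbf 1\ne0$.

For $h\ne0$, the fixed state on $Q(h,1)$ is $(I-M_h)^{-1}R_h\mathbf 1$. Its first evaluation point must be $-1/h$. Hence
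$$
\Delta(h)=-h\,\mathsf C_1\operatorname{adj}(I-M_h)R_h\mathbf 1 .
$$
The factor multiplying $-h$ is continuous and is nonzero at $h=0$. This proves the sign change.

Definition 4.1(b) and (3.3) give $M_1^t\to0$, so $\Delta(1)>0$. Thus $\Delta(h)<0$ for $h<0$, and $\det(\mu I-M_h)$ has a root $\mu>1$.

Finally, a step on $Q(1,0)$ is a step on $Q(h,0)$ with errors $(1-h)q_k$, and these errors are linear in $w$. Hence $M_1=M_h+R_hF$ for some $F$. Apply Lemma B.1(b). ∎

For $\Phi\succ0$ and a hyperplane $V=a^\perp$, define
$$
\Theta_V=\Phi^{-1}-\frac{\Phi^{-1}aa^\top\Phi^{-1}}{a^\top\Phi^{-1}a}.
$$
The vector $\Theta_Vg$ is the unique $v\in V$ with $\Phi v-g\perp V$. The Sherman–Morrison formula gives
$$
(X_j+s_ja_ja_j^\top)^{-1}\to\Theta_V\qquad\text{if }X_j\to\Phi,\ a_j\to a,\ s_j\to\infty.\tag{B.3}
$$

The primal step of SDBPG is $x_i^+=\Theta_i(\nabla\phi(x_i)-\lambda G_i)$, where $\Theta_i=(\nabla\phi+\lambda\partial r_i)^{-1}$. At a consensual fixed state, the Jacobian pair of SDBPG is a continuous function of the kernel Hessian, the loss Hessians, and the derivatives $\Theta_i'$.

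**Lemma B.5 (Instability for every kernel).** Form this pair with kernel Hessian $\Phi$, common loss Hessian $H$, and $\Theta_i'=\Theta_V$ for all $i$. If $v^\top Hv<0$ for some $v\in V$, then the pair is excitable.

*Proof.* Let $W_1=c_0I+\rho\operatorname{diag}(d_i)$ and $W_2=c_0I+\rho A_G$, where $A_G$ is the adjacency matrix. The linearized iteration has
$$
y^+=y+\alpha\mathcal B^\top x,\qquad(I+\beta\Phi)z_i^+=x_i^++\beta\Phi z_i .
$$
The point $x^+\in V^N$ is determined by
$$
\lambda^{-1}(I\otimes\Phi)(x^+-x)+(I\otimes H+W_1\otimes\Phi)x-(W_2\otimes\Phi)z+\mathcal By^++\delta\ \perp\ V^N .
$$

For $\mu>1$, put $Z_\mu=(I+\beta(1-\mu^{-1})\Phi)^{-1}$. Given a nonzero $x\in V^N$, set $z_i=Z_\mu x_i$ and $y=\alpha(\mu-1)^{-1}\mathcal B^\top x$. This state is an eigenvector with eigenvalue $\mu$ if $S_\mu x\perp V^N$, where
$$
S_\mu=I\otimes\Big(H+\frac{\mu-1}\lambda\Phi\Big)+W_1\otimes\Phi-W_2\otimes\Phi Z_\mu+\frac{\alpha\mu}{\mu-1}\mathcal B\mathcal B^\top .
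$$
The matrix $S_\mu$ is symmetric, and it is positive definite for large $\mu$. Its quadratic form at $\mathbf 1\otimes v$ tends to $Nv^\top Hv<0$ as $\mu\downarrow1$. Its compression to $V^N$ is therefore singular for some $\mu>1$.

Now choose $\delta=Fw$ so that $x^+=0$. The resulting matrix $M+RF$ has eigenvalues $0$, $1$, and those of $(I+\beta\Phi)^{-1}\beta\Phi$. All lie in $[0,1]$, so Lemma B.1(b) applies. ∎

## Appendix C. Proof of Universal Nonconvergence

Let $g\in C^2(\mathbb R)$ be evaluated at $\log\|u\|$, and let $\hat u=u/\|u\|$. As a function of $u$,
$$
\nabla g=\frac{g'\hat u}{\|u\|},\qquad
\nabla^2g=\frac{g''\hat u\hat u^\top+g'(I-2\hat u\hat u^\top)}{\|u\|^2}.
$$
For symmetric $S$, the product rule gives
$$
\Big\|\nabla^2\big[g\cdot\tfrac12u^\top Su\big]-gS\Big\|\le\|S\|\big(\tfrac52|g'|+\tfrac12|g''|\big).\tag{C.1}
$$

**Lemma C.1 (Geometry of the counterexample).** For (5.1) and $u\ne0$,
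$$
\nabla^2r_\pm=2a_\pm a_\pm^\top+E_\pm,\qquad a_\pm=(1,\pm m)^\top,\qquad m^{-1}I\preceq E_\pm\preceq3m^{-1}I.\tag{C.2}
$$
The functions $r_\pm$ are convex and $C^1$, and $\Psi$ is $\frac13$-strongly convex with minimizer $0$.

For every kernel and every $\gamma>0$, the map $(\nabla\phi+\gamma\nabla r_\pm)^{-1}$ is $C^1$. Its derivative at $\nabla\phi(0)$ is $\Theta_V$, with $\Phi=\nabla^2\phi(0)$ and $V=\operatorname{span}e_1$. Moreover,
$$
\operatorname{prox}_{\gamma r_\pm}(q)=e_1e_1^\top q+o(\|q\|)\qquad\text{as }\|q\|\to\infty.\tag{C.3}
$$

*Proof.* With $s=\log\|u\|$, the function $\ell=m^4=(4^8+s^2)^{1/2}$ satisfies $|\ell'|\le1$ and $0\le\ell''\le1/\ell$. For $k\in\{2,1,-1\}$, it follows that
$$
|(m^k)'|\le\tfrac{|k|}4m^{k-4},\qquad|(m^k)''|\le m^{k-8}.
$$
Expand $r_\pm=u_1^2+m^2u_2^2\pm2mu_1u_2+m^{-1}\|u\|^2$. Apply (C.1), with $\|S\|=2$, to the last three terms. Since $m\ge4$, the Hessian differs from $2a_\pm a_\pm^\top+2m^{-1}I$ by at most
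$$
\tfrac52m^{-2}+\tfrac54m^{-3}+\tfrac54m^{-5}+m^{-6}+m^{-7}+m^{-9}\le3m^{-2}\le m^{-1}.
$$
This proves (C.2).

We have $r_\pm=O(m^2\|u\|^2)$ and $\nabla r_\pm=O(m^2\|u\|)$. Hence $r_\pm$ is $C^1$ with $\nabla r_\pm(0)=0$. Away from the origin, $\nabla^2r_\pm\succ0$ and
$$
\nabla^2\bar r\succeq\tfrac23\big(a_+a_+^\top+a_-a_-^\top\big)=\tfrac43\operatorname{diag}(1,m^2).
$$
The convexity inequalities follow on segments avoiding $0$, and by continuity on all segments.

The map $\nabla\phi+\gamma\nabla r_\pm$ is a homeomorphism of the plane. At the image of $u\ne0$, its inverse has derivative $(\nabla^2\phi(u)+\gamma\nabla^2r_\pm(u))^{-1}$. As $u\to0$, we have $m\to\infty$, $a_\pm/m\to\pm e_2$, and $E_\pm\to0$. By (B.3), this derivative tends to $\Theta_V$. The inverse is therefore $C^1$ at $\nabla\phi(0)$ as well.

For the quadratic kernel, the same argument gives the limit $e_1e_1^\top$ as $\|u\|\to\infty$, or equivalently as $\|q\|\to\infty$. Integrating the bounded derivative along $[0,q]$ proves (C.3). ∎

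**Proof of Theorem 5.1.** Lemma C.1 gives the claims about the problem and shows that $\mathcal T$ is $C^1$. The zero state is fixed, and its evaluation points are zero. By Lemma B.3, every convergent run with vanishing errors has $w^t\to0$.

At this state, the gradient calls of a scheme have $J_k=-I$, and its proximal calls have $J_k=e_2e_2^\top$. The pair (B.2) splits over the two coordinates. Its first component is $(M_{-1},R_{-1})$, so it is excitable by Lemma B.4. For SDBPG, excitability follows from Lemma B.5 with $H=-I$.

Lemma B.2 now proves (a) and the first assertion of (b).

For the second assertion, write SDBPG as the composition of its three block updates. The dual and smoothing updates are diffeomorphisms of the state space. The primal update has the form
$$
x_i\mapsto\Theta_i\Big(\big(1-\lambda(c_0+\rho d_i)\big)\nabla\phi(x_i)+\lambda x_i+g_i(z,y^+)\Big)
$$
with $g_i\in C^1$. Under the stated condition, the argument of $\Theta_i$ is a diffeomorphism in $x_i$. The derivative $\Theta_i'$ is invertible except at one point. Each block update is thus a local diffeomorphism outside a closed null set, so preimages of null sets are null.

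For (c), (C.3) and induction over the calls give $\mathcal T(w,0)=Mw+o(\|w\|)$ as $\|w\|\to\infty$. Here $M$ is the same matrix as at the origin. Take $P$ from Lemma B.1(c), and let $W=\ker P$.

Any $w\notin W$ lies in some $\mathcal C_c$. If $w^0=sw$ with $s$ large, then (B.1) applies at every step with $v=w^t$ and $v'=w^{t+1}$. Hence $|Pw^t|\ge\varrho^t|Pw^0|$. Queries and responses are $O((1+\|p^t\|)^2)$, so (3.3) gives $\limsup_t\|p^t\|^{1/t}>1$. ∎

## Appendix D. Proofs for Group Penalties and Schedules

**Proof of Theorem 5.3.** For $0<\epsilon\le\frac1{10}$, put $u^\star=\epsilon^3(1,\epsilon,1)$ and $e=(1,0,-1)/\sqrt2$. Both regularizers are smooth near $u^\star$, and
$$
\nabla^2r_\pm(u^\star)=\frac{n_\pm n_\pm^\top}{\epsilon^3(1+\epsilon^2)^{3/2}},\qquad n_+=(-\epsilon,1,0)^\top,\quad n_-=(0,1,-\epsilon)^\top .
$$
Moreover,
$$
n_+n_+^\top+n_-n_-^\top\succeq\tfrac12(n_--n_+)(n_--n_+)^\top=\epsilon^2ee^\top .
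$$
Hence $\nabla^2\bar r(u^\star)\succeq ee^\top$. Choose an open ball $U$ around $u^\star$ on which $\bar r$ is smooth and $\nabla^2\bar r\succeq ee^\top-\frac18I$.

Let $\chi(u)=g(\log\|u-u^\star\|)$ be a smooth cutoff with values in $[0,1]$, equal to one near $u^\star$ and compactly supported in $U$. Stretching $g$ makes $|g'|,|g''|\le\frac1{24}$. Define
$$
f(u)=-\langle\nabla\bar r(u^\star),u\rangle+\tfrac14\|u-u^\star\|^2-\tfrac12\chi(u)\langle e,u-u^\star\rangle^2 .
$$
By (C.1), $\nabla^2f$ is within $\frac18$ of $\frac12I-\chi ee^\top$. Thus $\|\nabla^2f\|\le1$, and $\nabla^2\Psi\succeq\frac14I$ on $U$. Outside the support of $\chi$, we have $\nabla^2f=\frac12I$. The function $\Psi-\frac18\|\cdot\|^2$ is therefore locally convex, and hence convex. Since $\nabla\Psi(u^\star)=0$, part (a) follows.

If no run with vanishing errors converges, then (b) holds. Otherwise, take $w^\star$ from Lemma B.3. The map $\mathcal T$ is $C^1$ near $(w^\star,0)$. Its Jacobian pair is a fixed continuous function of
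$$
H=\nabla^2f(u^\star)=\tfrac12I-ee^\top,\qquad\nabla^2\phi(u^\star),\qquad\big(\nabla^2\phi(u^\star)+\gamma\nabla^2r_\pm(u^\star)\big)^{-1}.
$$
Here $\gamma$ runs over the proximal stepsizes, and $\phi$ is quadratic for a scheme.

As $\epsilon\to0$, (B.3) shows that the last matrices tend to $\Theta_V$, with $\Phi=\nabla^2\phi(0)$ and $V=e_2^\perp$. We have $e\in V$ and $He=-\frac12e$. For a scheme, the component of the limiting pair along $e$ is $(M_{-1/2},R_{-1/2})$.

The limiting pair is thus excitable, by Lemma B.4 for a scheme and by Lemma B.5 for SDBPG. By Lemma B.1(a), the actual pair is excitable for small $\epsilon$. Lemma B.2(a) completes the proof. ∎

**Proof of Theorem 5.4.** Strong convexity follows from $\nabla^2\bar r\succeq\frac23L_r\operatorname{diag}(\tau,1-\tau)\succeq\frac43I$.

Now let $\tau$ range over $[0,1]$, and put $\sigma=\sqrt{\tau(1-\tau)}$. A gradient call returns $-q$. A proximal call returns
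$$
\frac{\gamma L_r}{1+\gamma L_r}\begin{pmatrix}\tau&\pm\sigma\\\pm\sigma&1-\tau\end{pmatrix}q .
$$
By induction, $p_k=(\pi_k(\tau),\sigma\tilde\pi_k(\tau))$ for polynomials with $\deg\pi_k\le k$ and $\deg\tilde\pi_k<k$. At $\tau=0$, the first coordinate reproduces the run on $Q(-1,0)$. Hence $\nu=\limsup_kk^{-1}\log|\pi_k(0)|$.

We use the Remez inequality [27, Theorem 5.1.1]. Suppose that a real polynomial $\pi$ of degree at most $k$ satisfies $|\pi|\le1$ on a subset of $[0,1]$ of measure at least $1-\eta$, where $0<\eta<1$. With $T_k$ the Chebyshev polynomial, it states that
$$
\max_{[0,1]}|\pi|\le T_k\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^k .
$$

Suppose that exponential divergence occurs only for a null set of $\tau\in[2/L_r,1-2/L_r]$. Fix $\varepsilon>0$ and $\eta\in(4/L_r,1)$. As $c\to\infty$, the sets
$$
\{\tau:|\pi_k(\tau)|\le c\exp(\varepsilon k)\text{ for all }k\}
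$$
increase and cover almost all of that interval. One of them has measure at least $1-\eta$. The Remez inequality gives
$$
\nu\le\varepsilon+\log\frac{1+\sqrt\eta}{1-\sqrt\eta}.
$$
Letting $\varepsilon\downarrow0$ and $\eta\downarrow4/L_r$ contradicts the hypothesis. ∎

## Appendix E. Proofs of the Defect-Free Bounds

**Proof of Proposition 4.4.** We construct $u$ with $\bar\xi=\sum_i\xi_i$. It suffices to treat one coordinate, since the squared estimates add.

The convex function $r_i(u)-\xi_iu$ is minimized at $x_i$. Clipping $u$ to $[\min_ix_i,\max_ix_i]$ therefore does not increase any of these functions. Their sum is proper and closed, so it has a global minimizer $u$ in that interval. Thus $\sum_i\xi_i\in\partial(\sum_ir_i)(u)$. By convexity in $u$ and the definition of $\kappa_G$,
$$
\sum_i(x_i-u)^2\le\max_j\sum_i(x_i-x_j)^2\le\kappa_G^2\|\mathcal B^\top x\|^2 .\qquad∎
$$

**Lemma E.1 (Error bound).** Let the regularizers be $\kappa$-aggregable, and let $\hat x$ minimize $\Lambda(\cdot,y,z)$. Then
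$$
\|\hat x-\mathbf 1\otimes u_r(z)\|\le3\kappa\|\mathcal B^\top\hat x\|.
$$

*Proof.* Summing the optimality conditions for $\hat x$ cancels the multipliers. This gives $\xi_i\in\partial r_i(\hat x_i)$ with
$$
\sum_i\big[\xi_i+\nabla f_i(\hat x_i)+3(\hat x_i-z_i)\big]=0 .
$$
Take $u$ and $\bar\xi$ from (4.1). The objective defining $u_r(z)$ is $2N$-strongly convex. At $u$, it has a subgradient of norm at most $\|\bar\xi-\sum_i\xi_i\|+4\sqrt N\|\hat x-\mathbf 1\otimes u\|$. Hence
$$
\sqrt N\|u-u_r(z)\|\le\tfrac12N^{-1/2}\Big\|\bar\xi-\sum_i\xi_i\Big\|+2\|\hat x-\mathbf 1\otimes u\| .
$$
The triangle inequality and (4.1) give the claim. ∎

**Proof of Theorem 5.5.** Consider one step from $(x,y,z)$ to $(x^+,y^+,z^+)$. Put
$$
\theta=(1+\beta)^{-1},\qquad\Delta=x^+-x,\qquad e=x^+-z,\qquad x^\circ=\mathbf 1\otimes u_r(z).
$$
Then $z^+-z=\theta e$. Let $\hat x$ minimize $\Lambda(\cdot,y^+,z)$, and let $\hat x^+$ minimize $\Lambda(\cdot,y^+,z^+)$. Write $s=\mathcal B^\top x$ and $\hat s=\mathcal B^\top\hat x$.

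The function $\Lambda$ is $2$-strongly convex in $x$, so $\|\hat x^+-\hat x\|\le\frac32\theta\|e\|$. The exact primal step is a $\frac12$-contraction with fixed point $\hat x$. Thus $\|x^+-\hat x\|\le\frac12\|x-\hat x\|+\frac14\|\delta\|$, which gives
$$
\|x-\hat x\|\le2\|\Delta\|+\tfrac12\|\delta\|,\qquad\|x^+-\hat x\|\le\|\Delta\|+\tfrac12\|\delta\|.\tag{E.1}
$$

The smooth part of $\Lambda$ has a $4$-Lipschitz gradient in $x$. The dual, primal, and smoothing updates therefore change $\Lambda$ by at most
$$
\alpha\|s\|^2-2\|\Delta\|^2-\langle\delta,\Delta\rangle-3\theta(1-\theta/2)\|e\|^2 .
$$
Evaluating the minima at the comparison points $\hat x$, $\hat x^+$, and $x^\circ$ gives
$$
\begin{aligned}
\underline\Lambda(y^+,z)-\underline\Lambda(y,z)&\ge\alpha\langle s,\hat s\rangle,\\
\underline\Lambda(y^+,z^+)-\underline\Lambda(y^+,z)&\ge3\theta\langle e,\tfrac12(z+z^+)-\hat x^+\rangle,\\
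\overline\Lambda(z^+)-\overline\Lambda(z)&\le3\theta\langle e,\tfrac12(z+z^+)-x^\circ\rangle .
\end{aligned}
$$
Combining these estimates,
$$
\mathcal L^{t+1}-\mathcal L^t\le\alpha\|s-\hat s\|^2-\alpha\|\hat s\|^2-2\|\Delta\|^2-\langle\delta,\Delta\rangle-3\theta(1-\theta/2)\|e\|^2+6\theta\langle e,\hat x^+-x^\circ\rangle .
$$

We have $\alpha\|\mathcal B\|^2\le2\alpha d_{\max}\le\frac18$. So (E.1) gives $\alpha\|s-\hat s\|^2\le\|\Delta\|^2+\frac1{16}\|\delta\|^2$. Lemma E.1 and Young's inequality give
$$
6\theta\langle e,\hat x^+-x^\circ\rangle\le(9\theta^2+\theta)\|e\|^2+81\theta\kappa^2\|\hat s\|^2 .
$$
Use also $-\langle\delta,\Delta\rangle\le\frac12\|\Delta\|^2+\frac12\|\delta\|^2$, $\theta\le\frac1{11}$, and $\alpha\ge162\theta\kappa^2$. The result is
$$
\theta\|e\|^2+\tfrac12\|\Delta\|^2+81\theta\kappa^2\|\hat s\|^2\le\mathcal L^t-\mathcal L^{t+1}+\|\delta\|^2.\tag{E.2}
$$

By (E.1) and Lemma E.1, $\|z-x^\circ\|\le\|e\|+\|\Delta\|+\frac12\|\delta\|+3\kappa\|\hat s\|$. The Cauchy–Schwarz inequality and (E.2) yield
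$$
\mathcal G_r(z)^2\le\|z-x^\circ\|^2\le\Big(\frac1\theta+2+\frac14+\frac1{9\theta}\Big)\big(\mathcal L^t-\mathcal L^{t+1}+2\|\delta\|^2\big).
$$
The first factor is at most $2/\theta$. Since $\underline\Lambda\le\Lambda$ and $\underline\Lambda\le\overline\Lambda$, we have $\mathcal L^t\ge\overline\Lambda(z^t)\ge N\inf\Psi$. Summing over $t$ proves (5.4). ∎

**Proof of Corollary 5.6.** Part (a) follows from Proposition 4.4 and $\kappa_G\ge1$.

For (b), let $j$ attain the minimum defining $\kappa_G$. Take $f_i(u)=-u^2/2$. Let $r_j$ be the indicator of $\{0\}$, and let the other regularizers vanish. Then $\Psi$ is the indicator of $\{0\}$.

With $x_j=0$, the iteration for $(x_i,z_i,(\mathcal By)_i)_{i\ne j}$ is linear, and its initial value is unrestricted. It splits over the eigenvectors of $L_{-j}$. Put $a=\alpha/\kappa_G^2$ and $\theta=(1+\beta)^{-1}$, so that $\theta\ge a$. Along the lowest eigenvector, the characteristic equation is
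$$
(4\mu-2)(\mu-1+\theta)(\mu-1)-3\theta\mu(\mu-1)+a\mu(\mu-1+\theta)=0 .
$$
Substituting $\mu=(1+\omega)/(1-\omega)$ gives
$$
2\omega(2+6\omega)\big(\theta+(2-\theta)\omega\big)+(1-\omega^2)\big[a\theta+(a(2-\theta)-6\theta)\omega\big]=0 .
$$
The constant coefficient is $a\theta>0$, and the linear coefficient is $a(2-\theta)-2\theta<0$. The reciprocals of the roots therefore have a positive sum, so some root has positive real part. Since $\omega=1$ is not a root, this gives an eigenvalue with $|\mu|>1$.

The corresponding eigenvector has $x\ne0$, because $x=0$ would force $\mu\in\{1,1-\theta\}$. Its real or imaginary part gives an exponentially divergent run. ∎

**Proof of Corollary 5.7.** Assume (a), and use SDBPG with the parameters of Theorem 5.5 for $\max\{\kappa,\kappa_G\}$. After one step, $x_i\in\operatorname{dom}r_i$. By (E.2) and (5.4), $x^{t+1}-z^t\to0$ and $\mathcal G_r(z^t)\to0$. Also,
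$$
\frac3N\sum_i\big(z_i^t-u_r(z^t)\big)\in\partial\Psi(u_r(z^t)).
$$
Strong convexity gives $u_r(z^t)\to u^\star$, so the run converges. The same argument verifies Definition 4.1(b).

For Definition 4.1(a), suppose that $x^t\equiv x$ on $Q(h,b)$. Then $z^t\to x$ and $\mathcal By^t\to-(hx+b\mathbf 1)$. The dual update forces $\mathcal B^\top x=0$. Summing over the nodes gives $hx_i+b=0$. Thus SDBPG is sound, and (b) holds.

Now suppose that (a) fails, and fix a sound scheme. For subspaces, $\bar\xi=\sum_i\xi_i$ is a subgradient at every point of the intersection. Hence there are tuples $(V_i^j)_i\in\mathcal R$ and unit vectors $x^j\in\prod_iV_i^j$ with
$$
x^j\perp\mathbf 1\otimes\bigcap_iV_i^j,\qquad\mathcal B^\top x^j\to0 .
$$
Along a subsequence, $V_i^j\to V_i$ and $x^j\to N^{-1/2}\mathbf 1\otimes e$, where $e$ is a unit vector in $\bigcap_iV_i$. The projection of $e$ onto $\bigcap_iV_i^j$ tends to zero. The common loss $\frac14\|u\|^2-\frac12\langle e,u\rangle^2$ therefore makes $\Psi$ strongly convex for large $j$.

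On these problems the scheme is linear, say $w^+=M^{(j)}w$ and $p=\mathcal E^{(j)}w$. The matrices converge to limits $M$ and $\mathcal E$. On $\mathbb R^n\otimes e$, the limits describe the scheme on $Q(-\frac12,0)$.

By Lemma B.4 and (3.3), $\|\mathcal EM^t\|$ grows exponentially. In other words, $(M^\top,\mathcal E^\top)$ is excitable. By Lemma B.1(a), the same holds for large $j$. Some run then diverges exponentially, so (b) fails. ∎
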